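# A Note on the Exact Sobolev Smoothness of the Squared Norm of the Fischer-Burmeister Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1\le p<\infty$, we show that the squared norm of the Fischer-Burmeister function of two $n\times n$ symmetric matrices lies in $W^{s,p}_{\rm loc}$ if and only if $s<2+(n+1)/p$. The known Lipschitz continuity of its gradient corresponds to the endpoint $s=2$, $p=\infty$. We find the threshold on every Euclidean Jordan algebra, and we bound the Hessian and all its derivatives off the singular set, with constants independent of the algebra.

## 1 Introduction

The squared norm $\Psi$ of the Fischer-Burmeister function (FB function) converts a semidefinite complementarity problem into an unconstrained minimization problem, so its smoothness matters for algorithms. Tseng [12] proved that $\Psi$ is differentiable, and Sim, Sun and Ralph [10] proved that $\nabla\Psi$ is Lipschitz continuous. For the Lorentz cone, Chen, Sun and Sun [2] showed that $\nabla\Psi$ is Lipschitz continuous and semismooth. Kong, Tunçel and Xiu [7] extended the Lipschitz property to all Euclidean Jordan algebras. These results place $\Psi$ in $W^{2,\infty}_{\rm loc}$, but they do not estimate derivatives of higher order.

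This note determines the Sobolev smoothness of $\Psi$ exactly. For a Euclidean Jordan algebra $\mathbb V$, put

$$\gamma=\gamma(\mathbb V):=\min\Big\{\frac{2\dim\mathbb W}{\operatorname{rank}\mathbb W}:\ \mathbb W\text{ is a simple ideal of }\mathbb V\Big\}.$$

Thus $\gamma=2$ for an orthant, $\gamma=n$ for the Lorentz cone in $\mathbb R^n$ with $n\ge3$, and $\gamma=n+1$ for the algebra $S^n$ of symmetric matrices. Our main result, Theorem 3.2, states that for $s\ge0$ and $1\le p<\infty$,

$$\Psi\in W^{s,p}_{\rm loc}\iff s<2+\gamma/p .$$

So the matrix function becomes smoother as $n$ grows. A Lipschitz and semismooth gradient does not imply this: the function $\min(t,0)^2$ has the threshold $2+1/p$.

We also prove two estimates with absolute constants. Theorem 3.1 bounds all derivatives of the Hessian off the singular set, with increments measured in the spectral norm. Such a bound is not automatic, because the matrix absolute value is not Lipschitz in that norm uniformly in $n$ [6]. Theorem 3.3 concerns simple algebras and Gaussian perturbations with standard deviation $\sigma$. It shows that the Hessian is globally Lipschitz in $p$-th mean exactly when $p<\gamma$. For $1\le p\le\gamma-1$, the best constant has order $1/(\sigma\sqrt\gamma)$. We do not optimize numerical constants.

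The decomposition (3) and the use of an inverse Lyapunov operator come from [10, 12]. Lemma 3.1 is a form of [10, Lemma 3.3], and its first part is related to the inequality of Araki and Yamagami [1]. Lemma 3.3 adapts the net method for least singular values (see [8]) to the setting of smoothed analysis [9].

Throughout, $\mathbb V$ has product $\circ$, unit $e$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and associated norm $\|\cdot\|$. On $S^n$, $X\circ Y=(XY+YX)/2$ and $\|\cdot\|$ is the Frobenius norm. We write $a\ge0$ if $a$ lies in the cone of squares, and $a>0$ if it lies in the interior. The largest absolute value of an eigenvalue of $a$ is $\|a\|_\infty$. Hessians carry the operator norm induced by $\|\cdot\|$, and $\preceq$ is the usual order on symmetric operators. We write $\partial_k$ for the derivative in direction $k$, and $\Delta_kf(z):=f(z+k)-f(z)$. For noninteger $s$, $W^{s,p}$ is the Sobolev-Slobodeckij space. Finally, $\xi$ is a standard Gaussian vector in $\mathbb V^2$.

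## 2 Preliminaries

For $z=(x,y)$ and $h=(u,v)$ in $\mathbb V^2$, let $z\cdot h:=x\circ u+y\circ v$ and $\bar z:=x+y$.

**Definition 2.1** *Let $c(z):=(z\cdot z)^{1/2}$. The FB function is $\Phi(z):=c(z)-\bar z$, and $\Psi(z):=\frac12\|\Phi(z)\|^2$. We denote the least eigenvalue of $c(z)$ by $\mu(z)$ and the largest by $\|z\|_\infty$. The singular set is $\Sigma:=\{z:\mu(z)=0\}$.*

Let $L_ab:=a\circ b$ and $P_a:=2L_a^2-L_{a^2}$, and let $\mathcal I$ be the set of primitive idempotents. We use the following standard facts [4].

**(J1)** The cone is self-dual, and its extreme rays are generated by the elements of $\mathcal I$. These have norm and trace $1$. The extreme eigenvalues of $a$ are the extreme values of $\langle a,q\rangle$ over $q\in\mathcal I$. They are also the extreme eigenvalues of the symmetric operator $L_a$.

**(J2)** $P_a$ preserves the cone, $P_ae=a^2$, and $P_{\exp a}=\exp(2L_a)$. For invertible $a,b$, we have $P_a^{-1}=P_{a^{-1}}$ and $(P_ab)^{-1}=P_{a^{-1}}b^{-1}$. In particular, if $c>0$, then $P_c$ is positive definite and $L_c^{-1}=\int_0^\infty\exp(-tL_c)\,dt$ preserves the cone.

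**(J3)** Each $q\in\mathcal I$ lies in a simple ideal $\mathbb W$. The eigenspaces of $L_q$ for $1,\frac12,0$ give an orthogonal decomposition $\mathbb V=\mathbb Rq\oplus\mathbb V_{1/2}(q)\oplus\mathbb V_0(q)$. Here $\mathbb V_0(q)$ is a subalgebra and $\dim\mathbb V_{1/2}(q)=\gamma(\mathbb W)-2$.

If $\mathbb V$ is simple, then $\mathcal I$ is a point, a sphere or a projective space with its standard metric. It has dimension $\gamma-2$ and diameter at most $\pi/\sqrt2$ [5]. Its curvature is nonnegative. By the Bishop-Gromov inequality, a ball of radius $\eta/2\le1/2$ therefore has relative volume at least $(\eta/5)^{\gamma-2}$. Taking a maximal separated set gives the next fact.

**(J4)** If $\mathbb V$ is simple and $0<\eta\le1$, then $\mathcal I$ has an $\eta$-net with at most $(5/\eta)^{\gamma-2}$ points.

For $q\in\mathcal I$, define the seminorm

$$|z|_q:=\langle z\cdot z,q\rangle^{1/2}=(\langle L_qx,x\rangle+\langle L_qy,y\rangle)^{1/2}.$$

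Let $z^q$ be the orthogonal projection of $z$ onto $(\mathbb Rq\oplus\mathbb V_{1/2}(q))^2$. Then

$$\mu(z)=\min_{q}|z|_q,\qquad \|z\|_\infty=\max_q|z|_q,\qquad \tfrac12\|z^q\|^2\le|z|_q^2\le\|z^q\|^2. \tag{1}$$

Hence $\|\cdot\|_\infty$ is a norm on $\mathbb V^2$, it is at most $\|\cdot\|$, and $\mu$ is $1$-Lipschitz for it. Moreover, $z\in\Sigma$ exactly when $z\in\mathbb V_0(q)^2$ for some $q\in\mathcal I$. For such $z,q$ and real $a,b$,

$$\Psi(z+(aq,bq))=\Psi(z)+\psi(a,b),\qquad \psi(a,b):=\tfrac12\big(\sqrt{a^2+b^2}-a-b\big)^2. \tag{2}$$

Note that $\psi(a,0)=2\min(a,0)^2$.

Expanding the square gives

$$\Psi(z)=\tfrac12\|z\|^2+\tfrac12\|\bar z\|^2-F(z),\qquad F(z):=\langle c(z),\bar z\rangle. \tag{3}$$

The Hessian of the quadratic part has norm $3$. Off $\Sigma$, the function $c$ is real analytic by the inverse function theorem. There we put

$$T(z)h:=L_{c(z)}^{-1}(z\cdot h),\qquad G(z):=L_{c(z)}^{-1}\bar z.$$

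Differentiating $c^2=z\cdot z$ gives $\partial_hc=Th$ and $L_c\,\partial_h^2c=h\cdot h-(Th)^2$. Therefore

$$\langle\nabla^2F(z)h,h\rangle=2\langle Th,\bar h\rangle+\langle G,\ h\cdot h-(Th)^2\rangle. \tag{4}$$

## 3 The proof

The first two lemmas control the terms of (4). The third measures how often $\mu$ is small.

**Lemma 3.1** *Let $c>0$, and let $k\in\mathbb V^2$ satisfy $k\cdot k\le c^2$. Then $\|L_c^{-1}(k\cdot h)\|\le\|h\|$ for all $h\in\mathbb V^2$, and $\|L_c^{-1}\bar k\|_\infty\le\sqrt2$.*

**Proof.** Write $k=(a,b)$. The operator $P_c^{-1}(P_a+P_b)$ preserves the cone and sends $e$ to $P_c^{-1}(k\cdot k)\le e$. It thus maps the order interval $[-e,e]$ into itself, so its spectral radius is at most $1$. It is similar to the symmetric operator $P_c^{-1/2}(P_a+P_b)P_c^{-1/2}$. Hence $P_a+P_b\preceq P_c$. Adding $L_{k\cdot k}\preceq L_{c^2}$ gives

$$L_a^2+L_b^2\preceq L_c^2. \tag{5}$$

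This says that the row operator $L_c^{-1}[L_a\ \ L_b]$ is a contraction, which is the first assertion.

The element $w=(a+b)/\sqrt2$ satisfies $w^2\le k\cdot k\le c^2$. Applying (5) to $(w,0)$ gives $L_w^2\preceq L_c^2$. Operator monotonicity of the square root yields $\pm L_w\preceq L_c$, that is, $c\pm w\ge0$. By (J2), $e\pm L_c^{-1}w\ge0$. **QED**

The first derivative of $c$ has no spectral norm bound that is uniform in $\mathbb V$. We measure it in a weaker norm, which still controls products.

**Lemma 3.2** *Let $\mu(z)=1$ and $c=c(z)$, and put $[a]:=\|L_c^{-1}(a^2)\|_\infty^{1/2}$. Then $L_c^{-1}$ is a contraction for $\|\cdot\|_\infty$. For $a,b\in\mathbb V$ and $k\in\mathbb V^2$,*

(a) $[a]\le\|a\|_\infty$,

(b) $\|L_c^{-1}(a\circ b)\|_\infty\le[a]\,[b]$,

(c) $\|L_c^{-1}(a\circ b)\|\le[a]\,\|b\|$,

(d) $[T(z)k]\le2\|k\|_\infty$.

**Proof.** The operator $L_c^{-1}$ preserves the cone, and $L_c^{-1}e=c^{-1}\le e$. This gives the contraction property and (a). For each $q\in\mathcal I$, the bilinear form $\langle L_c^{-1}(a\circ b),q\rangle$ is positive semidefinite. The Cauchy-Schwarz inequality gives (b).

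For (c), assume $[a]=1$ and let $w=L_c^{-1}(a^2)$. Then $w^2\le e\le c^2$, so

$$a^2=c\circ w\le\tfrac12(c^2+w^2)\le c^2.$$

Now apply Lemma 3.1 to $(a,0)$.

For (d), assume $\|k\|_\infty=1$ and let $a=T(z)k$. Squaring shows that

$$(c^2+2t\,z\cdot k)^{1/2}=c+ta-\tfrac12t^2L_c^{-1}(a^2)+O(t^3). \tag{6}$$

For $\tau\ge0$, put $g_\tau=c^2+\tau^2e$ and $\theta=(1+\tau^2)^{1/2}$, so that $g_\tau\ge\theta^2e$. Then

$$\pm2\,z\cdot k\le\theta^{-1}z\cdot z+\theta\,k\cdot k\le2\theta^{-1}g_\tau.$$

Hence $b_\tau:=P_{g_\tau^{-1/2}}(2z\cdot k)$ satisfies $\|b_\tau\|_\infty\le2/\theta$. The scalar identity $\sqrt\lambda=\frac2\pi\int_0^\infty(1-\frac{\tau^2}{\lambda+\tau^2})\,d\tau$ and (J2) show that, for small $t$, the left side of (6) equals

$$\frac2\pi\int_0^\infty\Big(e-\tau^2P_{g_\tau^{-1/2}}(e+tb_\tau)^{-1}\Big)d\tau.$$

For fixed $z,k$ we also have $b_\tau=O(\theta^{-2})$, so the power series in $t$ may be integrated term by term. We compare the coefficients of $t^2$ and use $P_{g_\tau^{-1/2}}(b_\tau^2)\le4\theta^{-2}g_\tau^{-1}\le4\theta^{-4}e$. This gives

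$$0\le L_c^{-1}(a^2)=\frac4\pi\int_0^\infty\tau^2P_{g_\tau^{-1/2}}(b_\tau^2)\,d\tau\le\Big(\frac{16}\pi\int_0^\infty\frac{\tau^2\,d\tau}{(1+\tau^2)^2}\Big)e=4e.$$

Thus $[a]\le2$. **QED**

**Lemma 3.3** *There is an absolute constant $K_0$ such that, for every simple $\mathbb V$, every $z\in\mathbb V^2$ and every $\epsilon>0$,*

$$\Pr\{\mu(z+\xi)\le\epsilon\sqrt\gamma\}\le(K_0\epsilon)^\gamma.$$

**Proof.** By taking $K_0\ge4$, we may assume $\epsilon\le1/4$. For $b\ge0$, consider the function $f(q)=\langle b,q\rangle^{1/2}=\|L_b^{1/2}q\|$ on $\mathcal I$. By (J1),

$$|f(q)-f(q')|\le(\max f)\,\|q-q'\|. \tag{7}$$

Take $b=\xi\cdot\xi$ and a $\frac12$-net $\mathcal N$ as in (J4). By (1) and (7), $\|\xi\|_\infty\le2\max_{q\in\mathcal N}\|\xi^q\|$. Each $\xi^q$ is a standard Gaussian vector of dimension $2\gamma-2$. Therefore

$$\mathbb E\exp(\|\xi\|_\infty^2/16)\le10^{\gamma-2}2^{\gamma-1}\le20^\gamma.$$

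Fix $q\in\mathcal I$. The vectors $\xi^q$ and $\xi-\xi^q$ are independent and centered. By Jensen's inequality, the same bound holds with $\xi-\xi^q$ in place of $\xi$. Also,

$$\|\xi\|_\infty^2/32\le\|\xi^q\|^2/2+\|\xi-\xi^q\|_\infty^2/16.$$

The condition $|z+\xi|_q\le\rho$ confines $\xi^q$ to a fixed ball of radius $\sqrt2\rho$. The Gaussian integral of $\exp(\|\xi^q\|^2/2)$ over that ball is $\rho^{2\gamma-2}/(\gamma-1)!$. Independence and Markov's inequality now give, for $R\ge0$,

$$\Pr\{|z+\xi|_q\le\rho,\ \|\xi\|_\infty\ge R\}\le20^\gamma\exp(-R^2/32)\,\frac{\rho^{2\gamma-2}}{(\gamma-1)!}. \tag{8}$$

To obtain a bound independent of $z$, we deform the net. Put $g=\gamma e+z\cdot z$. The cone automorphism $P_{g^{-1/2}}$ permutes the extreme rays. Thus $P_{g^{-1/2}}q=\alpha\hat q$ with $\alpha>0$, where $q\mapsto\hat q$ is a nonrandom bijection of $\mathcal I$. Pairing with $g$ gives $\alpha=(\gamma+|z|_{\hat q}^2)^{-1}$. Consequently (7), with $b=P_{g^{-1/2}}((z+\xi)\cdot(z+\xi))$, applies to

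$$f(q)=\frac{|z+\xi|_{\hat q}}{(\gamma+|z|_{\hat q}^2)^{1/2}}.$$

For $j\ge1$, let $\mathcal E_j$ be the event that $\mu(z+\xi)\le\epsilon\sqrt\gamma$ and $j-1\le\|\xi\|_\infty/\sqrt\gamma<j$. On $\mathcal E_j$ we have $\min f\le\epsilon$ and $\max f\le1+j\le2j$. Hence some point $q$ of a fixed $\epsilon/(2j)$-net has $f(q)\le2\epsilon$. At that point,

$$|z+\xi|_{\hat q}\le2\epsilon(\sqrt\gamma+|z|_{\hat q})\le2\epsilon(2j\sqrt\gamma+|z+\xi|_{\hat q}),$$

so $|z+\xi|_{\hat q}\le8j\epsilon\sqrt\gamma$. Using (J4), (8) and $\gamma^{\gamma-1}/(\gamma-1)!\le3^\gamma$, we obtain

$$\Pr(\mathcal E_j)\le\Big(\frac{10j}\epsilon\Big)^{\gamma-2}60^\gamma\exp\Big(-\frac{(j-1)^2\gamma}{32}\Big)(8j\epsilon)^{2\gamma-2}\le(\beta_j\epsilon)^\gamma,$$

where $\beta_j=38400\,j^3\exp(-(j-1)^2/32)$. Since $\sum\beta_j^\gamma\le(\sum\beta_j)^\gamma$, we may take $K_0=\sum\beta_j$. **QED**

We record two consequences for an arbitrary $\mathbb V$. The function $\mu$ is the minimum of the corresponding functions on the simple ideals, and the Gaussian density is bounded below on bounded sets. Hence, for each ball $B\subset\mathbb V^2$, there is a constant $K_B$ with

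$$\operatorname{vol}\{z\in B:\mu(z)\le t\}\le K_Bt^\gamma\qquad(t>0). \tag{9}$$

Next, fix $k$ and an integer $J\ge1$. If the segment $[z,z+k]$ meets $\Sigma$, then $\mu(z+ik/J)\le\|k\|/J$ for some $i\in\{1,\dots,J\}$. By (9), the set of such $z\in B$ has volume $O(J^{1-\gamma})$. Since $\gamma\ge2$, letting $J\to\infty$ shows that

$$\text{for each }k,\text{ the line }z+\mathbb Rk\text{ misses }\Sigma\text{ for almost every }z. \tag{10}$$

**Theorem 3.1** *Let $\mathbb V$ be any Euclidean Jordan algebra. For $z\notin\Sigma$, $k\in\mathbb V^2$ and every integer $m\ge1$,*

$$\|\partial_k^m\nabla^2\Psi(z)\|\le16\,m!\,\Big(\frac{7\|k\|_\infty}{\mu(z)}\Big)^m. \tag{11}$$

*Moreover, $\nabla\Psi$ exists everywhere and is $9$-Lipschitz, and $\Psi$ is twice differentiable at no point of $\Sigma$.*

**Proof.** By homogeneity, assume $\mu(z)=\|k\|_\infty=1$. Put $c=c(z)$, and for small $t$ write $c(z+tk)=c+w(t)$ with $w(t)=\sum_{j\ge1}w_jt^j$. Squaring gives

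$$w(t)=t\,T(z)k+\tfrac12L_c^{-1}\big(t^2\,k\cdot k-w(t)^2\big).$$

By Lemma 3.2, $[w_1]\le2$, and for $j\ge2$,

$$[w_j]\le\|w_j\|_\infty\le\frac12\Big(\delta_{j2}+\sum_{i=1}^{j-1}[w_i][w_{j-i}]\Big).$$

By induction, $[w_j]\le\omega_j$, where $\omega(t)=\sum_{j\ge1}\omega_jt^j$ solves $\omega=2t+\frac12(t^2+\omega^2)$. Explicitly,

$$\omega(t)=1-\sqrt{1-4t-t^2}.$$

We say that a scalar series *majorizes* another series if it bounds the norms of the coefficients term by term. By Lemma 3.2(a)–(c), $\omega$ majorizes $A(t):=L_c^{-1}L_{w(t)}$ in the operator norms induced by both $\|\cdot\|$ and $\|\cdot\|_\infty$. So $1/(1-\omega)$ majorizes $(I+A(t))^{-1}$ in both norms. Now

$$T(z+tk)h=(I+A(t))^{-1}L_c^{-1}(z\cdot h+t\,k\cdot h),$$

$$G(z+tk)=(I+A(t))^{-1}L_c^{-1}(\bar z+t\bar k).$$

Lemma 3.1 applies to both $z$ and $k$, because $z\cdot z=c^2$ and $k\cdot k\le e\le c^2$. Let $\|h\|=1$ and put

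$$M(t):=\frac{1+t}{\sqrt{1-4t-t^2}}.$$

Then $M$ majorizes $T(z+tk)h$ in $\|\cdot\|$, and $\sqrt2M$ majorizes $G(z+tk)$ in $\|\cdot\|_\infty$.

We have $\|\bar h\|\le\sqrt2$, and $|\langle g,a\circ b\rangle|\le\|g\|_\infty\|a\|\|b\|$ for all $g,a,b\in\mathbb V$. Hence (4) shows that $\langle\nabla^2F(z+tk)h,h\rangle$ is majorized by $\sqrt2(3M+M^3)$. This series has nonnegative coefficients and converges at $t=1/7$. There $M=4/\sqrt5$, and the sum is less than $16$. Its $m$-th coefficient is therefore at most $16\cdot7^m$, which proves (11).

The constant coefficient gives $\|\nabla^2\Psi\|\le3+4\sqrt2<9$ off $\Sigma$. By (10) and continuity,

$$|\Psi(z+k)-2\Psi(z)+\Psi(z-k)|\le9\|k\|^2\qquad\text{for all }z,k.$$

Every mollification of $\Psi$ inherits this inequality and so has a $9$-Lipschitz gradient. By the Arzelà-Ascoli theorem, so does $\Psi$. The last assertion follows from (2) with $b=0$. **QED**

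**Theorem 3.2** *Let $\mathbb V$ be any Euclidean Jordan algebra, $s\ge0$ and $1\le p<\infty$. Then*

$$\Psi\in W^{s,p}_{\rm loc}(\mathbb V^2)\iff s<2+\gamma/p.$$

*At the threshold, the entries of $\nabla^2\Psi$ belong locally to the Besov space $B^{\gamma/p}_{p,\infty}$.*

**Proof.** *Sufficiency.* Since $\nabla\Psi$ is Lipschitz, the pointwise Hessian is also the distributional one. Fix an integer $m>\gamma/p$. If $2m\|k\|\le\mu(z)$, then $\mu\ge\mu(z)/2$ on $[z,z+mk]$, and we can apply (11) in the identity

$$\Delta_k^m\nabla^2\Psi(z)=\int_{[0,1]^m}\partial_k^m\nabla^2\Psi\big(z+(t_1+\dots+t_m)k\big)\,dt. \tag{12}$$

Otherwise we use $\|\Delta_k^m\nabla^2\Psi(z)\|\le9\cdot2^m$. Together these give, for almost every $z$,

$$\|\Delta_k^m\nabla^2\Psi(z)\|\le K_m\min\{1,\|k\|/\mu(z)\}^m.$$

Split a ball $B$ into the set $\{\mu\le2\|k\|\}$ and the shells $\{2^j\|k\|<\mu\le2^{j+1}\|k\|\}$, $j\ge1$. By (9) and $mp>\gamma$,

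$$\int_B\|\Delta_k^m\nabla^2\Psi\|^p\le K_m^pK_B\sum_{j\ge0}2^{-jmp}\big(2^{j+1}\|k\|\big)^\gamma=O(\|k\|^\gamma).$$

This is the characterization of $B^{\gamma/p}_{p,\infty}(B)$ by differences. That space is contained in $W^{s',p}(B)$ for $0\le s'<\gamma/p$; see [11, Chapter 1]. Hence $\Psi\in W^{s,p}(B)$ for $s<2+\gamma/p$.

*Necessity.* Let $s\ge2+\gamma/p$ and $d=\dim\mathbb V^2$. We construct many disjoint balls on which $\Psi$ is far from every polynomial of degree less than $s$.

Choose a simple ideal $\mathbb W$ with $\gamma(\mathbb W)=\gamma$. The pairs $(q,z)$ with $q\in\mathcal I\cap\mathbb W$ and $z\in\mathbb V_0(q)^2$ form a vector bundle of total dimension

$$(\gamma-2)+(d-2\gamma+2)=d-\gamma.$$

Consider the open subset on which all eigenvalues of $c(z)$ in the algebra $\mathbb V_0(q)$ exceed $1$. It is nonempty, as $z=(2(e-q),0)$ shows. On this subset, $q$ is the spectral idempotent of a simple eigenvalue of $z\cdot z$, so it is a smooth function of $z$. The projection $(q,z)\mapsto z$ is thus an immersion there.

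Fix a compact $(d-\gamma)$-dimensional piece of its image. There is $\kappa_1>0$ such that, for every $t=4^{-j}$ with $j\ge0$, this piece contains a $3t$-separated set $Z_t$ of at least $\kappa_1t^{\gamma-d}$ points.

For $z\in Z_t$ with idempotent $q$, let $B_{z,t}$ be the open ball with center $z+t(q,0)$ and radius $t/2$. At the center, $\mu=t$. Hence $t/2<\mu<3t/2$ on $B_{z,t}$, so balls with different $t$ are disjoint. Balls with the same $t$ are also disjoint, because their centers are at least $t$ apart. All these balls lie in $\Omega\setminus\Sigma$ for one bounded ball $\Omega$.

We claim that there is $\kappa_2>0$ such that, for all these balls and all polynomials $Q$ of degree less than $s$,

$$\int_{B_{z,t}}|\Psi-Q|^p\ge\kappa_2\,t^{2p+d}. \tag{13}$$

For $\|h\|\le1/2$, put

$$f_{z,t}(h):=t^{-2}\Big(\Psi\big(z+t(q,0)+th\big)-\Psi(z)-t\big\langle\nabla\Psi(z),(q,0)+h\big\rangle\Big).$$

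Since $\nabla\Psi$ is $9$-Lipschitz, these functions are uniformly bounded and uniformly Lipschitz. By (2) and $\nabla\psi(0,0)=0$, we have $f_{z,t}(aq,bq)=\psi(1+a,b)$.

Suppose that no $\kappa_2$ exists. After rescaling, we get a sequence of functions $f_{z,t}$ whose $L^p$ distance from the polynomials of degree less than $s$ tends to zero. Along a subsequence, the idempotents converge and the functions converge uniformly. The limit is a polynomial, since finite-dimensional subspaces are closed. Then $\psi(1,b)$, and hence $(1+b)\sqrt{1+b^2}$, is a polynomial near $b=0$. This is false, so (13) holds.

Let $|\cdot|_{s,p,B}$ be the top-order seminorm of $W^{s,p}(B)$. The Bramble-Hilbert lemma, which also holds for noninteger $s$ [3], states that on a ball $B$ of radius $\rho$,

$$\inf_{\deg Q<s}\|f-Q\|_{L^p(B)}\le K_{d,s,p}\,\rho^s\,|f|_{s,p,B}.$$

Combining it with (13) gives, for some $\kappa_3>0$,

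$$\sum_t\sum_{z\in Z_t}|\Psi|^p_{s,p,B_{z,t}}\ge\kappa_3\sum_{j\ge0}4^{\,j((s-2)p-\gamma)}=\infty. \tag{14}$$

The $p$-th power of the seminorm is superadditive over disjoint open sets. Therefore $\Psi\notin W^{s,p}(\Omega)$. **QED**

The next result makes the gain in smoothness global and determines its dependence on $\gamma$. For an integer $m\ge1$, $1\le p<\infty$ and $\sigma>0$, let $\Lambda_{m,p}(\sigma)\in[0,\infty]$ be the least $\Lambda$ such that

$$\big(\mathbb E\,\|\Delta_k^m\nabla^2\Psi(z+\sigma\xi)\|^p\big)^{1/p}\le\Lambda\|k\|_\infty^m\qquad\text{for all }z\text{ and all }k\ne0.$$

**Theorem 3.3** *Let $\mathbb V$ be simple. Then $\Lambda_{m,p}(\sigma)$ is finite if and only if $mp<\gamma$. There is an absolute constant $K$ such that, whenever $mp\le\gamma-1$,*

$$\Big(\frac1{200\,\sigma\sqrt\gamma}\Big)^m\le\Lambda_{m,p}(\sigma)\le m!\,\Big(\frac K{\sigma\sqrt\gamma}\Big)^m.$$

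*The same statements hold if $\|k\|$ replaces $\|k\|_\infty$ in the definition.*

**Proof.** By homogeneity, assume $\sigma=1$, and write $\Lambda=\Lambda_{m,p}(1)$.

Let $mp<\gamma$. Integrating the tail bound of Lemma 3.3 gives, for every $z$,

$$\mathbb E\,\mu(z+\xi)^{-mp}\le\frac\gamma{\gamma-mp}\Big(\frac{K_0}{\sqrt\gamma}\Big)^{mp}.$$

By (10), identity (12) holds almost surely at $z+\xi$. Minkowski's inequality and (11) yield

$$\Lambda\le16\,m!\,\Big(\frac\gamma{\gamma-mp}\Big)^{1/p}\Big(\frac{7K_0}{\sqrt\gamma}\Big)^m.$$

If $mp\le\gamma-1$, then $\gamma/(\gamma-mp)\le1+mp\le2^{mp}$. So $K=224K_0$ works.

Conversely, suppose $\Lambda<\infty$. Replace $k$ by $tk$ and let $t\to0$. Fatou's lemma shows that $\partial_k^m\nabla^2\Psi\in L^p(\Omega\setminus\Sigma)$ for every $k$ and every ball $\Omega$. By polarization, the same holds for all derivatives of $\Psi$ of order $m+2$. If $mp\ge\gamma$, this contradicts (14) with $s=m+2$.

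For the lower bound, fix $q\in\mathcal I$ and put $h=(q,0)$, so that $\|h\|=\|h\|_\infty=1$. The function

$$\varphi(t):=\mathbb E\,\langle\nabla\Psi(\xi+th),h\rangle$$

is smooth, being a Gaussian convolution. Its derivative is $\varphi'(t)=\mathbb E\langle\nabla^2\Psi(\xi+th)h,h\rangle$. Hence $|\varphi'|\le9$ and $|\varphi^{(m+1)}|\le\Lambda$.

Since $\xi-\xi^q\in\mathbb V_0(q)^2$, formula (2) gives $\langle\nabla\Psi(\xi-\xi^q+th),h\rangle=4\min(t,0)$. Therefore

$$|\varphi(t)-4\min(t,0)|\le9\,\mathbb E\|\xi^q\|\le9\sqrt{2\gamma}.$$

With $R=18\sqrt{2\gamma}$, it follows that

$$R^2\sup|\varphi''|\ge|\varphi(R)-2\varphi(0)+\varphi(-R)|\ge4R-36\sqrt{2\gamma}=2R.$$

Thus $\sup|\varphi''|\ge1/(13\sqrt\gamma)$. The Landau-Kolmogorov inequality on the real line, applied to $\varphi'$, gives

$$\sup|\varphi''|\le\frac\pi2\,9^{1-1/m}\Lambda^{1/m}.$$

Since $117\pi/2<200$, the lower bound follows. The last assertion holds because the two norms are equivalent, $\|k\|_\infty\le\|k\|$, and they agree on multiples of $h$. **QED**

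In the matrix setting of [10], we conclude that $\Psi$ has locally integrable weak derivatives through order $n+2$, but not of order $n+3$. Its Hessian lies in $W^{1,p}_{\rm loc}$ exactly when $p<n+1$. Under Gaussian perturbation, and for $1\le p\le n$, the Hessian is globally Lipschitz in $p$-th mean, with best constant of order $1/(\sigma\sqrt n)$.
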